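# The Round Complexity of Pure Exploration When Misspecification Nearly Preserves Gaps

Claude

*Autonomous unpublished manuscript*

## Abstract

We study fixed-budget pure exploration in misspecified linear bandits. Alieva, Cutkosky and Das asked whether their requirement that gaps exceed the misspecification by a factor of up to $\sqrt d$ can be relaxed when the misspecification does not reorder the arms. We consider bounded rewards and a linear model that predicts every pairwise gap to within a small constant relative error, and show that the answer depends on the number of rounds of exploration. With one round and a polynomial budget, the factor $\sqrt d$ cannot be improved. If the size of the misspecification is unrestricted, every fixed number of rounds needs a budget superpolynomial in $d$, even with no noise and a constant gap. We complement these lower bounds with information-theoretic algorithms. For constant gap and noise level, the optimal budget for two rounds is $d^{\tilde\Theta(\log d)}$, and $\Theta(\log\log\log d)$ rounds are necessary and sufficient for a polynomial budget.

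## 1. Introduction

Large experiments are usually run in a few stages. An advertiser tests many ads at once, waits for the clicks, and only then plans the next test. When there are too many candidates to try, a linear model transfers information from tested candidates to untested ones. Such a model may get the rewards wrong and still rank the candidates correctly. Since we only want the top candidate, one might expect errors of this kind to be harmless.

We examine this expectation in the *misspecified linear bandit*, where arm $x\in\mathbb R^d$ has expected reward $\langle\theta,x\rangle+\gamma(x)$. Alieva et al. (2021) identify the best of $n$ arms using $\log_2 n$ rounds of experimental design, provided that the gaps exceed $\gamma_{\max}=\max_x|\gamma(x)|$ by a factor of up to order $\sqrt d$. They close by suggesting that this requirement might be relaxed when $\gamma$ does not reorder the arms.

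We call an instance *faithful* if the model predicts every pairwise gap to within a fixed relative error, say one percent. In particular, the model then ranks the arms perfectly. Consider faithful instances with bounded rewards and constant gap and noise level, and a budget $d^c$ for a sufficiently large constant $c$. We show that for each fixed number of rounds $k$, the misspecification that can be tolerated lies between two bounds of the form

$$d^{-\alpha_k},\qquad \alpha_k=2^{-2^{\Theta(k)}}.\tag{1}$$

Thus the factor $\sqrt d$ can be reduced, but a polynomial factor survives any fixed number of rounds. Removing it takes $\Theta(\log\log\log d)$ rounds.

For arbitrary misspecification, Lattimore et al. (2020), building on Du et al. (2020), show that the factor $\sqrt d$ is necessary up to logarithms for polynomial budgets. They also show that a single round attains it. Their hard instance ties all suboptimal arms although the model separates them, so it is not faithful. Liu et al. (2023) bound regret when the error of each arm is proportional to its suboptimality, with a ratio that must shrink with $d$.

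The value of adaptivity has been studied in other models. For well-specified linear bandits, Maiti et al. (2026) show that it can save a polynomial factor, although one round always suffices for a polynomial budget at constant gap. Pacchiano et al. (2024) separate planned from adaptive experiments using a tree-structured function class. Our separation is superpolynomial for every fixed number of rounds, and it occurs arbitrarily close to the linear model.

A faithful instance is a single-index model with an unknown monotone link. Regret in single-index bandits has been studied for randomly drawn arm features (Kang et al., 2026; Dey et al., 2026), whereas our arm set is arbitrary. Closer to our algorithms are the comparison-based methods of Kane et al. (2017) and Cohen-Addad et al. (2025). These already exploit order information about a linear function, through a number of elimination stages logarithmic in $n$. Our bounds on rounds and budget do not depend on $n$.

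Section 2 gives the setting. Sections 3 and 4 prove the lower bound, Section 5 gives an algorithm showing that its order in $k$ is correct, and Section 6 treats two rounds. Section 7 lists open problems.

## 2. Problem Statement

The player knows a finite set of arms $\mathcal A\subset\mathbb R^d$. Arm $x$ has *prediction* $t(x)=\langle\theta,x\rangle$ and expected reward $y(x)=t(x)+\gamma(x)$, where $\theta$ and $\gamma$ are unknown. We assume $|t(x)|,|y(x)|\le1$. The norms of the arms play no role, since $\mathcal A$ and $\theta$ can be rescaled. A pull returns $y(x)$ plus independent mean-zero $\sigma$-subgaussian noise. The *gap* is the difference between the two largest expected rewards.

Fix $\rho\in(0,1/2]$. An instance is *faithful* if

$$|\gamma(x)-\gamma(x')|\le\rho\,|y(x)-y(x')|\qquad\text{for all }x,x'\in\mathcal A.\tag{2}$$

Each predicted gap is then between $1-\rho$ and $1+\rho$ times the true one, so both order and ties are preserved.

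Some quantitative condition of this kind is needed. Lattimore et al. (2020) use $n=e^{\Omega(\epsilon^2d)}$ unit vectors with pairwise inner products in $[-\epsilon,\epsilon]$. Let $\theta$ be one of them, give it reward 1, and give every other arm reward $\beta\langle\theta,x\rangle$ for a small $\beta>0$. The order is preserved and $\gamma_{\max}\le\epsilon$. Yet under Gaussian noise the problem becomes an unstructured search over $n$ arms as $\beta\to0$.

A *$k$-round algorithm with budget $T$* chooses all pulls of a round before seeing any of their outcomes. It makes at most $T$ pulls in total and then names an arm. It may randomize and may choose the sizes of its rounds adaptively. Logarithms are in base 2, and we write $[m]=\{1,\dots,m\}$ and

$$\xi=\frac{\log d}{\log T}.$$

## 3. Lower Bound

We start from a problem with two arms and apply an operation `Lift` $k$ times. Each application hides the current problem among many decoys. The *predictions* of the decoys carry information about the hidden problem, and we use the misspecification to erase that information from their *rewards*. The difficulty is to do this without reordering any arms. The player must then spend one round per layer, as in pointer chasing (Nisan & Wigderson, 1993).

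**Theorem 1.** *Let $k\ge1$ and $T\ge d\ge2$ be integers, let $C_1=8000$, and define $G$ by*

$$\log G=(\xi/C_1)^{2^{k-1}}\log T.$$

*Suppose that $G\ge\max(\log T,k,1/\rho)$. Then there is a set of $2(8T)^k$ arms in $\mathbb R^d$ on which every $k$-round algorithm with budget $T$ errs with probability at least $3/8$ for some noiseless faithful instance with gap $1/2$ and $\gamma_{\max}\le1/G$.*

The same holds under Gaussian noise, which the player could add itself. The construction has the following consequences.

**Corollary 2.** *Fix $\rho$ and an integer $c\ge1$, and let $d$ be large. On noiseless faithful instances with gap $1/2$, a worst-case error probability below $3/8$ is impossible with:*

1. *one round and budget $d^c$, even if $\gamma_{\max}=O_c(1/\sqrt d)$;*
2. *$\log\log\log d-O_c(1)$ rounds and budget $d^c$;*
3. *one round and budget $2^{d^{1/C_1}}$;*
4. *any fixed number $k\ge2$ of rounds and a budget satisfying*
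$$\log T\le c_k\log d\,\Big(\frac{\log d}{\log\log d}\Big)^{1/(2^{k-1}-1)},$$
*for a suitable $c_k>0$.*

Part 1 shows that for one-round methods, such as the non-adaptive variant tested by Alieva et al. (2021), the factor $\sqrt d$ is necessary even when the model ranks all arms correctly.

To state what `Lift` provides, put $J=8T$. Call positive integers $(r,m,q)$ *admissible for dimension $D$* if $r+2$ divides $m$, $q$ is a power of two, and

$$m\ge\frac{32kr^3N^2}{\rho},\qquad q\ge Dm,\qquad q^{r+1}\ge J,\qquad\text{where }N=\binom{2D+r}{r}.$$

The following lemma is proved in Section 4.

**Lemma 3.** *Let $\mathcal B\subset\{0,1\}^D$ consist of vectors with first coordinate 1, let $(r,m,q)$ be admissible, and let $\lambda\in[0,1]$. There are distinct arms in $\{0,1\}^{Dmq+1}$ with first coordinate 1, indexed by $(i,x)\in[J]\times\mathcal B$, and rewards $y_j(i,x)$ for $i\ne j$, with the following property. For every $j\in[J]$ and $\theta\in[-1,1]^D$ there is $\Theta\in[-1,1]^{Dmq+1}$ such that:*

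*(a) the prediction of $\Theta$ at $(j,x)$ is $\langle\theta,x\rangle$;*

*(b) with rewards $y_j$ and parameter $\Theta$, the arms $(i,x)$ with $i\ne j$ satisfy (2), $|y_j+\lambda|\le1/(4k)$ and $|\gamma|\le2r/m$.*

The essential point is that the decoy rewards $y_j$ do not depend on $\theta$.

**Lemma 4.** *Starting from dimension 3, any $k$ successive admissible lifts produce $2J^k$ arms and a family of faithful instances with gap $1/2$ and $\gamma_{\max}\le\max r/m$, where the maximum is over the lifts. Every $k$-round algorithm with budget $T$ errs with probability at least $3/8$ on one of these instances.*

*Proof.* Start with the arms $(1,1,0)$ and $(1,0,1)$. A bit $b$ selects $\theta\in\{e_2,e_3\}$, and the rewards equal the predictions. In the $\ell$th lift take $\lambda=\ell/k$ and choose a hidden index $j$. The arm $(j,x)$ inherits the reward of $x$, and by (a) it also inherits its prediction.

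Two decoys created in the same lift satisfy (2) by (b). Any other two arms have rewards at least $1/(2k)$ apart. Since every arm has $|\gamma|\le\max 2r/m\le\rho/(16k)$, these pairs satisfy (2) as well. The two best rewards are 1 and 0. Halving the rewards and the parameter puts all rewards and predictions in $[-1,1]$ and gives the stated gap and $\gamma_{\max}$.

List the hidden indices as $j_1,\dots,j_k$, from the last lift to the first, and write arms accordingly as $(i_1,\dots,i_k,x)$. If $i_h\neq j_h$, the reward of the arm is determined by $j_1,\dots,j_h$. Draw $j_1,\dots,j_k,b$ independently and uniformly, and fix the algorithm's random seed. Say that round $h$ *hits* if it pulls an arm with $i_h=j_h$.

By induction, $j_1,\dots,j_{h-1}$ determine whether a hit occurred before round $h$ and, if none did, which arms are pulled in round $h$. So the first hit occurs in round $h$ with probability at most $1/J$ times the expected size of that round. The probability of any hit is therefore at most $T/J=1/8$.

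The event that there is no hit, and the output on this event, do not depend on $b$. The best arm does depend on $b$, so the success probability is at most $1/8+1/2$. Averaging over the seed completes the proof. □

It remains to keep the dimension small.

*Proof of Theorem 1.* Let $\Lambda=\lceil\log J\rceil\le5\log T$ and $F=G^3$. Since $G\ge2$, we have $F\ge\max(8,\Lambda,k,1/\rho)$. For any $r\le\Lambda$, set

$$m=(r+2)\lceil F^7N^2\rceil\le F^{10}N^2,$$

and let $q$ be the least power of two that is at least $\max(Dm,2^{\Lambda/r})$. This triple is admissible and has $r/m\le1/G$.

In the first lift take $r=\Lambda$. As $D=3$, we have $N\le(r+1)^6\le F^{12}$ and $Dm\le F^{35}$. The new dimension is at most $2^{a_1}$, where $a_1=71\log F$.

Now suppose that the dimension is $D\le2^a$ with $\log F\le a\le\Lambda$. Put $\beta=\sqrt{a\Lambda}$ and take $r=\lceil\sqrt{\Lambda/a}\rceil$, so that $ar\le2\beta$ and $\Lambda/r\le\beta$. Then

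$$N\le(2D+1)^r\le2^{4\beta},\qquad Dm\le2^{19\beta},\qquad q\le2^{19\beta+1},$$

and the new dimension is at most $2^{40\beta}$. The recursion $a_{\ell+1}=40\sqrt{a_\ell\Lambda}$ gives, for $\ell\le k$,

$$a_\ell=1600\Lambda\Big(\frac{a_1}{1600\Lambda}\Big)^{2^{1-\ell}}\le8000\log T\,\Big(\frac{\log G}{\log T}\Big)^{2^{1-k}}=\log d.$$

Hence $\log F\le a_\ell\le\Lambda$ at every step, and the final dimension is at most $d$. Pad with zeros and apply Lemma 4. □

*Proof of Corollary 2.* For part 1, use Lemma 4 with $k=1$ and $r=2c$. Let $m$ be the largest multiple of $r+2$ below $\sqrt d/5$, and let $q$ be the least power of two with $q\ge3m$. For large $d$ this is admissible, and the dimension is at most $18m^2+1\le d$.

The other parts follow from Theorem 1. In part 2 we may assume $(cC_1)^{2^{k-1}}\le\sqrt{\log d}$, which gives $\log G\ge\sqrt{\log d}$. In part 3, $G=d^{1/C_1}$. In part 4 it suffices to treat the largest permitted budget, for which a small $c_k$ gives $G\ge\log^2d\ge\log T$. □

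## 4. Analysis of `Lift`

We place copies of $\mathcal B$ on graphs of low-degree polynomials, a standard family of sets with small intersections (Nisan & Wigderson, 1994). A decoy can then meet the hidden copy in only a few essentially different ways. We add to the parameter a *tag* that separates these ways and sums to zero on the hidden copy.

*Proof of Lemma 3.* Identify $[D]\times[m]$ with a subset of $\mathbb F_q$, and fix distinct polynomials $p_1,\dots,p_J$ over $\mathbb F_q$ of degree at most $r$. The arm $(i,x)$ has first coordinate 1. Its other coordinates are indexed by $(a,u,v)\in[D]\times[m]\times\mathbb F_q$ and equal $x_a\mathbf 1[v=p_i(a,u)]$. These arms are distinct because $x_1=1$ and $m>r$.

Let $w_u=-(r+1)$ if $r+2$ divides $u$, and $w_u=1$ otherwise. Then $\sum_{u\in[m]}w_u=0$.

For $S\subset[D]\times[m]$ with $|S|\le r$, let $n_a^+$ and $n_a^-$ count the pairs $(a,u)\in S$ with $w_u>0$ and $w_u<0$ respectively. Define the *profile* $s(S)\in\mathbb Z^D$ by $s_a=n_a^+-(r+1)n_a^-$. There are at most $N$ profiles. Since $0\le n_a^+\le r$, the profile determines all the counts.

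The product of the forms $g\mapsto\langle g,s-s'\rangle$ over pairs of distinct profiles is a nonzero polynomial of degree less than $N^2$. It is therefore nonzero at some $g\in[N^2]^D$. For this $g$, distinct profiles have distinct integer values $\langle g,s\rangle$.

Put $\omega=4r/(\rho m)$ and $\theta^+=\theta+\lambda e_1$. Admissibility gives

$$\omega\, r(r+1)N^2\le\frac1{4k}.\tag{3}$$

Let $\Theta$ have first coordinate $-\lambda$ and other coordinates

$$\Theta_{a,u,v}=\Big(\frac{\theta_a^+}{m}+\omega g_aw_u\Big)\mathbf 1[v=p_j(a,u)].$$

By (3), $\|\Theta\|_\infty\le1$. The prediction at $(i,x)$ is

$$-\lambda+\sum_{(a,u)\in S}\Big(\frac{\theta_a^+}{m}+\omega g_aw_u\Big),\qquad S=\{(a,u):x_a=1,\ p_i(a,u)=p_j(a,u)\}.$$

If $i=j$, the tags cancel and this equals $-\lambda+\langle\theta^+,x\rangle=\langle\theta,x\rangle$, proving (a).

If $i\ne j$, then $|S|\le r$, and we define

$$y_j(i,x)=-\lambda+\omega\langle g,s(S)\rangle.$$

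This does not involve $\theta$, and by (3) it is within $1/(4k)$ of $-\lambda$. The misspecification is $-\frac1m\sum_a\theta_a^+(n_a^++n_a^-)$, which has absolute value at most $2r/m$.

Two decoys with the same profile have the same reward and the same misspecification. Two decoys with different profiles have rewards at least $\omega$ apart, and misspecifications at most $4r/m=\rho\omega$ apart. This proves (b). □

## 5. Algorithm

We now show that the doubly exponential decay in Theorem 1 is real. The result concerns rounds and samples only: its constants are very large, and we make no claim about running time.

**Theorem 5.** *There is an absolute constant $C_2$ with the following property. Fix $\Delta\in(0,1]$, let $d$ be sufficiently large in terms of $\Delta$, and let $T\ge d^{2C_2}$. For an integer $l\ge0$, define $G$ by*

$$\log G=(C_2\xi)^{(3/2)^l}\log T.$$

*There is a $(2l+1)$-round algorithm with budget $T$ that errs with probability at most $2T\exp(-T^{1/9}/(128\sigma^2))$ on every faithful instance with gap at least $\Delta$ and $\gamma_{\max}\le(\Delta/16)^4/G$. If $(3/2)^l\ge\log\log T$, no bound on $\gamma_{\max}$ is needed.*

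Theorems 1 and 5 together give (1). The last sentence of Theorem 5 and Corollary 2 give the round complexity $\Theta(\log\log\log d)$. The algorithm uses $\Delta$, but neither $\sigma$ nor $\gamma_{\max}$.

From now on, $\|\cdot\|$ and $\|\cdot\|_Z$ are the supremum norms of a function on $\mathcal A$ and on $Z\subset\mathcal A$. We maintain a compact, convex, symmetric set $V$ of linear functions on $\mathcal A$. Initially it contains all those with $\|\phi\|\le1$.

To *measure* a set $Z$ at accuracy $\nu$, we pull its arms repeatedly, form empirical means $\hat y$ clipped to $[-1,1]$, and keep only those $\phi\in V$ for which

$$|\phi(z)-\phi(z')|\le2|\hat y(z)-\hat y(z')|+4\nu\qquad\text{for all }z,z'\in Z.$$

If all estimates are within $\nu$ of the truth, (2) shows that $t$ stays in $V$. Whatever the estimates are, grouping them into intervals of length $\eta/4$ gives the following fact.

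**Cell property.** For every $\eta\in[8\nu,1]$, a measured set splits into at most $9/\eta$ cells, on each of which every $\phi\in V$ varies by at most $\eta$.

Call $V$ *$(D,\tau)$-thin* if, for every $\epsilon\in[\tau,1]$, all of $V$ is within $\epsilon$ of some subspace of $\mathbb R^{\mathcal A}$ of dimension at most $D\epsilon^{-3/2}$. Call $x$ a *candidate* if some *witness* $\phi\in V$ has $\phi(x)\ge\phi(x')+\Delta/2$ for all $x'\neq x$. The best arm is a candidate whenever $t\in V$.

```
Algorithm 1  ThinExploration
  a ← log d,  Λ ← (log T)/9,  ν ← T^(-1/9)/8
  (each measurement uses ⌈T^(1/3)⌉ pulls per arm)
  repeat at most l times, while a > 20:
      spend two rounds as in Lemma 8, and update V, a, Λ
  if a = 20: measure all candidates and return the empirical best
  else: measure one optimal design and return the best extrapolated arm
```

Our designs come from the following form of the theorem of Kiefer & Wolfowitz (1960); see also Lattimore et al. (2020).

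**Lemma 6.** *Let $H\ge1$.*

*(a) A compact set in a space of dimension at most $H$ contains at most $H^2$ points such that each of its elements is a combination of them with coefficients of $\ell_1$ norm at most $\sqrt H$.*

*(b) For a subspace $U\subset\mathbb R^{\mathcal A}$ of dimension at most $H$, there are a set $Z$ of at most $H^2$ arms and a linear map $E:\mathbb R^Z\to\mathbb R^{\mathcal A}$ such that, for every $f$ within $\delta$ of $U$ and every $g\in\mathbb R^Z$,*

$$\|f-Eg\|\le\sqrt H\,(2\delta+\|f-g\|_Z).$$

*Proof.* Work in the span of the set. The Kiefer–Wolfowitz theorem gives a distribution $\pi$ on at most $H(H+1)/2$ of its points whose second moment matrix $\Sigma$ satisfies $s^\top\Sigma^{-1}s\le H$ throughout the set. The coefficients $\pi(s')s^\top\Sigma^{-1}s'$ represent $s$, and Cauchy–Schwarz gives (a).

Applying (a) to the evaluation functionals on $U$ gives a map $E$ of norm at most $\sqrt H$ that recovers every $u\in U$ from $u|_Z$. Then (b) follows from $f-Eg=(f-u)+E(u|_Z-g)$. □

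The next lemma uses one round to find a design whose extrapolation factor is far below $\sqrt D$. Following Barvinok (2014), we control a function through its powers. The cell property makes these powers nearly low-dimensional.

**Lemma 7.** *Let $V$ be $(D,\tau)$-thin, with $D\ge2$ and $\tau\ge8\nu$. Let $\epsilon\in(0,1]$ and $B=D/\epsilon$, and let $s\ge1$ be an integer with $B^{200s^2}\le1/\tau$. There is a set $Z$ of at most $\tau^{-3}$ arms with the following property. If $V'$ results from measuring any superset of $Z$, then some set $Z'$ of at most $\tau^{-3}$ arms satisfies*

$$\|\phi\|\le B^{108/s}(\|\phi\|_{Z'}+3\epsilon)\qquad\text{for all }\phi\in V'.$$

*Proof.* Put $r=s^2$ and $u=\lceil90r\log B\rceil$, so that $4^{-u}\ge B^{-182r}\ge\tau$.

*Step 1: a design for $r$th powers.* Approximate $\phi\in V$ at the scales $4^{-1},\dots,4^{-u}$ and take successive differences. This gives $\phi=f_0+\dots+f_u$ with $\|f_i\|\le2\cdot4^{-i}$. For $i<u$, the function $f_i$ lies in a fixed space of dimension at most $9D8^i$.

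Expand $\phi^r=\sum f_{i_1}\cdots f_{i_r}$ and write $I=i_1+\dots+i_r$. The sums below run over the tuples $(i_1,\dots,i_r)$. The terms with $I<u$ lie in a fixed space of dimension at most

$$(9D)^r\,9^u\sum(8/9)^I\le(81D)^r9^u=:H.$$

The other terms have total norm at most

$$2^r(2/7)^u\sum(7/8)^I\le16^r(2/7)^u=:\delta.$$

We have $H\le B^{300r}$, $\delta\ge B^{-182r}$ and $3\sqrt H\delta=3(144\sqrt D)^r(6/7)^u\le B^{-8r}$. Lemma 6(b) now gives $Z$ and $E$, with $|Z|\le\tau^{-3}$, such that for $\phi\in V$,

$$\|\phi^r-g\|_Z\le B^{-182r}\quad\Longrightarrow\quad\|\phi^r-Eg\|\le B^{-8r}.\tag{4}$$

*Step 2: approximating $V'$ by its own elements.* Let $\delta_1=(\epsilon/2)^4/D^2\ge B^{-8}$. The set $V'$ is within $\delta_1$ of a space of dimension at most $H_1=D\delta_1^{-3/2}\le B^{13}$.

Apply Lemma 6(a) to the points of this space that lie within $\delta_1$ of $V'$. Replace each selected point by an element of $V'$ within $\delta_1$ of it, and let $W$ be the span of the replacements. Then $\dim W\le B^{26}$. Since $V'$ is convex and symmetric, every $\phi\in V'$ is within $2\sqrt{H_1}\delta_1=\epsilon$ of $B^7\psi$ for some $\psi\in V'\cap W$.

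*Step 3: expanding on cells.* Split $Z$ into cells with $\eta=B^{-183s}\ge\tau$, and fix an arm $z_0$ in each cell. For $\psi\in V'\cap W$, expand $\psi^r$ on each cell in powers of $\psi-\psi(z_0)$, and drop the powers of order at least $s$. The error is at most $2^r\eta^s\le B^{-182r}$.

What remains on each cell is a polynomial of degree less than $s$ in a basis of $W$. These piecewise polynomials form a space of dimension at most $9B^{183s}B^{27s}\le B^{214s}$. By (4), $\psi^r$ is within $B^{-8r}$ of the image of this space under $E$.

Apply Lemma 6(b) to that image, with $g=0$. We obtain a set $Z'$ of size at most $B^{428s}\le\tau^{-3}$ such that

$$\|\psi\|^r\le B^{107s}\big(2B^{-8r}+\|\psi\|_{Z'}^r\big).$$

Hence $\|\psi\|\le B^{108/s}(B^{-8}+\|\psi\|_{Z'})$. Multiplying by $B^7$ and using Step 2 and $1/B\le\epsilon$ proves the lemma. □

A second round turns the small extrapolation factor back into thinness. Let $c_0=10^{-9}$.

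**Lemma 8.** *Let $V$ be $(2^a,2^{-\Lambda})$-thin, with $20\le a\le c_0\Lambda$ and $2^{-\Lambda}\ge8\nu$. Two rounds, each measuring at most $2^{4\Lambda}$ arms, make it $(2^{a'},2^{-\Lambda'})$-thin, where*

$$a'=\max\big(20,\ 13000\,a^{3/2}\Lambda^{-1/2}\big),\qquad\Lambda'=c_0\Lambda/6.$$

*Proof.* For each integer $j$ with $0\le3j\le c_0\Lambda$, apply Lemma 7 with $\epsilon=8^{-j}$ and $s=\lfloor\sqrt{\Lambda/(200(a+3j))}\rfloor$. Measure the union of the sets $Z$ in the first round, obtaining $V'$. Measure the union of the sets $Z'$ in the second.

Fix $j$, and define $L_0$ by $\log L_0=4320a^{3/2}\Lambda^{-1/2}\le0.14a$. The factor $L=B^{108/s}$ satisfies

$$\log L\le4320\,\frac{a^{3/2}+(3j)^{3/2}}{\sqrt\Lambda}\le\log L_0+j.$$

For each arm $x$, Lemma 7 gives

$$\max_{\phi\in V'}\ \min_{\|\mu\|_1\le L}\big(\phi(x)-\langle\mu,\phi|_{Z'}\rangle\big)\le3L\epsilon.$$

By the minimax theorem and the symmetry of $V'$, a single $\mu_x$ bounds the absolute value by $3L\epsilon$ for all $\phi\in V'$. The vectors $\mu_x$ define a linear extension map from $Z'$ to $\mathcal A$ of norm at most $L$.

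After the second round, each remaining $\phi|_{Z'}$ is within $\epsilon$ of a function that is constant on each of at most $9/\epsilon$ fixed cells. Extending these functions, we find that the remaining set is within $4L\epsilon\le4L_04^{-j}$ of a space of dimension at most $9\cdot8^j$.

Given $\epsilon'\in[2^{-\Lambda'},1]$, take the least $j$ with $4L_04^{-j}\le\epsilon'$. Then $8^j\le64(L_0/\epsilon')^{3/2}$. This $j$ is in range, because $3j\le6+0.21a+c_0\Lambda/4\le c_0\Lambda$. Finally, $576L_0^{3/2}\le2^{a'}$. □

*Proof of Theorem 5.* Let $K=78000/c_0$ and $C_2=9K^2$. Initially $V$ has dimension at most $d$, so it is thin with $a_0=\log d$ and $\Lambda_0=\frac19\log T$.

Put $\kappa_i=K^2a_i/\Lambda_i$. Then $\kappa_0=C_2\xi\le1/2$, and Lemma 8 gives $\kappa_{i+1}=\kappa_i^{3/2}$ whenever $a_{i+1}>20$. So the lemma applies at every iteration, and the loop stops after $O(\log\log\Lambda_0)$ iterations at the latest. The final $\Lambda$ is at least $\Lambda_0/(\log\Lambda_0)^{O(1)}$, which tends to infinity with $d$.

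At the end, either $a=20$ or $20<a\le\min(c_0\Lambda,\frac19\log G)$. If $(3/2)^l\ge\log\log T$, then $G\le2$ and only the first case is possible.

Suppose that $a=20$. Witnesses of distinct candidates are at least $\Delta/2$ apart. Their approximations at scale $\Delta/8$ are therefore $\Delta/4$-separated points of norm at most 2, in a space of dimension at most $2^{20}(8/\Delta)^{3/2}$. By a volume argument, the number of candidates is bounded in terms of $\Delta$ alone. We measure them all. If all estimates are within $\nu<\Delta/2$, we return the best arm.

Suppose that $a>20$. Let $\delta=(\Delta/16)^42^{-2a}$, so that $\delta\ge\gamma_{\max}$ and, for large $d$, $\delta\ge2^{-\Lambda}\ge\nu$. Apply Lemma 6(b) to the space approximating $V$ at scale $\delta$, with $H=2^a\delta^{-3/2}$. We measure the resulting set and return the maximizer of $E\hat y$. If all estimates are accurate, then $y$ is within $2\delta$ of that space, and

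$$\|y-E\hat y\|\le5\sqrt H\delta=5\Delta/16<\Delta/2.$$

So the output is again correct.

There are at most $2^{\Lambda_0}$ rounds. Each measures at most $2^{4\Lambda_0}$ arms, with $\lceil2^{3\Lambda_0}\rceil$ pulls per arm, so the total is at most $2^{9\Lambda_0}=T$. Each estimate is off by more than $\nu$ with probability at most $2\exp(-T^{1/9}/(128\sigma^2))$. A union bound finishes the proof. □

## 6. Two Round Bound

By Corollary 2, one round needs budget $2^{d^{\Omega(1)}}$ and two rounds need $d^{\Omega(\log d/\log\log d)}$. The second bound is sharp up to the factor $\log\log d$ in the exponent.

**Theorem 9.** *For large $d$, there is a two-round algorithm with budget $d^{O(\log d)}$ that errs with probability at most $d^{O(\log d)}\exp(-d/(128\sigma^2))$ on every faithful instance with gap at least $1/d$.*

The proof uses the method of multiplicities (Dvir et al., 2013) and Natarajan's lemma (see Shalev-Shwartz & Ben-David, 2014, Lemma 29.4). The lemma concerns any set of more than $(MQ^2)^v$ words of length $M$ over $Q$ letters. It provides $v$ positions, and two distinct letters for each, such that all $2^v$ combinations occur in the set.

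*Proof.* Set $\Delta=1/d$, $v=10\lceil24\log d\rceil$, $\eta=d^{-117}$ and $\nu=\eta/8$, and use $d^{235}$ pulls per measured arm. Polynomials of degree at most $v$ in the features form a space of dimension at most $d^{2v}$. Lemma 6(b) gives a set $Z$ of at most $d^{4v}$ arms such that every such polynomial satisfies

$$\|p\|\le d^v\|p\|_Z.\tag{5}$$

Measure $Z$ in the first round and all candidates in the second, and return the empirically best candidate. The theorem follows from a union bound once we show that there are fewer than $d^{40v}$ candidates. Suppose otherwise.

*Step 1: finding an approximate cube.* Apply Lemma 6(a) to $V$, obtaining $\phi_1,\dots,\phi_m$ with $m\le d^2$. Any two candidates are separated by some $\phi_b$ by at least $1/(2d^{3/2})\ge d^{-2}$.

Let $\psi=\frac1m\sum_b\alpha_b\phi_b\in V$, with the $\alpha_b$ independent and uniform on $[-1,1]$, and give each arm $x$ the letter $\lfloor d^8\psi(x)\rfloor$. Two given candidates receive the same letter with probability at most $d^{-4}$. Hence some $20v$ choices of $\psi$ give distinct words to $d^{40v}$ candidates.

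At least $d^{20v}$ of these words are congruent to each other modulo $d$ in every position. There are at most $d^9$ letters, and $(20v\,d^{18})^v<d^{20v}$. So Natarajan's lemma applies to these words, and the two letters at each selected position differ by at least $d$.

Rescale each selected function affinely so that its two letters correspond to 0 and 1. We obtain an affine map $f=(f_1,\dots,f_v)$ with these properties:

- Each $e\in\{0,1\}^v$ is within $1/d$, in every coordinate, of $f(x_e)$ for some arm $x_e$.
- Each $f_i$ has $\|f_i\|\le d^8$ and varies by at most $d^7\eta=d^{-110}$ on each cell of $Z$.

*Step 2: a polynomial that contradicts (5).* Choose an arm $z_0$ in each cell. We seek a multilinear polynomial $P$ in $v$ variables whose derivatives of order less than $v/10$ vanish at every $f(z_0)$. This imposes at most

$$9d^{117}\sum_{i<v/10}\binom vi\le9d^{117}2^{v/2}<2^v$$

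linear conditions, so a nonzero $P$ exists. Normalize it so that $\max_{e\in\{0,1\}^v}|P(e)|=1$, attained at $e^*$. We use the interpolation formula

$$P(u)=\sum_eP(e)\prod_{i:e_i=1}u_i\prod_{i:e_i=0}(1-u_i).$$

For large $d$ it gives $|P(f(x_{e^*}))|\ge2(1-1/d)^v-(1+2/d)^v\ge1/2$.

The same formula bounds every derivative of $P$ at $f(z_0)$ by $(3d^8)^v$. The Taylor expansion at $f(z_0)$ has at most $2^v$ terms, all of order at least $v/10$. Therefore

$$\|P\circ f\|_Z\le(6d^8)^vd^{-11v}\le d^{-2v}.$$

By (5), $\|P\circ f\|\le d^{-v}<1/2$, a contradiction. □

## 7. Conclusion

For bounded faithful instances with constant gap and noise level, the $\sqrt d$ requirement of Alieva et al. (2021) can be removed at polynomial cost, and doing so takes $\Theta(\log\log\log d)$ rounds. Several questions remain. The bases 2 and $\sqrt{3/2}$ per round in Theorems 1 and 5 do not match. We do not know whether the same number of rounds suffices with a budget nearly linear in $d$, or with polynomial running time. The round complexity for gaps that shrink polynomially with $d$ is also open.
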